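# Approximating the Performative Optimum under Weak Convexity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model shifts the data on which it is evaluated, retraining leads to a stable point whose risk can be well above the optimum. Existing guarantees for closing this gap by descent need a convex performative risk, or a stable point that is already optimal. We ask what *fraction* of the gap can be closed efficiently when neither holds.

Suppose that the loss has curvature at least $\gamma$ and is $\beta$-smooth in the data, that the shift is $\epsilon$-sensitive and mixture dominant, and that the risk on the stable distribution is $\mu$-weakly strongly convex. For $\gamma<2\beta\epsilon<\mu$, the answer is exactly $\alpha=(\mu-2\beta\epsilon)/(\mu-\gamma)$. Retraining followed by stochastic gradient descent attains this fraction. Any larger fraction takes exponentially many deployments, and is NP-hard to attain even when the shift is known. The worst-case fraction at a local minimum is exactly $(\alpha/(2-\alpha))^2$. Under the restricted secant inequality, the next weaker condition, no positive fraction can be guaranteed in terms of these constants.

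## 1 Introduction

A deployed model often changes the population that it describes. In the framework of Perdomo et al. (2020), a model $\theta\in\Theta\subset\mathbb R^d$ induces a distribution $\mathcal D(\theta)$. The *decoupled performative risk* and the *performative risk* are

$$\mathrm{DPR}(\theta,\theta')=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;\theta'),\qquad \mathrm{PR}(\theta)=\mathrm{DPR}(\theta,\theta).$$

Retraining finds a stable point $\theta_{\rm PS}$, whereas the learner wants a minimizer $\theta_{\rm PO}$ of PR. We measure the benefit of going beyond retraining by the *gain* $G$, and call its largest value the *gap*:

$$G(\theta)=\mathrm{PR}(\theta_{\rm PS})-\mathrm{PR}(\theta),\qquad \Gamma=G(\theta_{\rm PO}).$$

Two thresholds on the sensitivity $\epsilon$ are known in this setting. Miller et al. (2021) showed that a $\gamma$-strongly convex loss makes PR convex when $\epsilon\le\gamma/(2\beta)$. The whole gap can then be closed.

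Zhao (2022) replaced strong convexity by $\mu$-weak strong convexity (WSC) on a single distribution, where $\mu$ can be much larger than $\gamma$. He showed that PR is star-convex about its optimum when $\epsilon\le\mu/(2\beta)$. That theorem assumes that the optimum is stable, so that $\Gamma=0$. For $\Gamma>0$ he proposed starting an optimizer at the stable point. This suggests a quantitative question:

> *Under weak strong convexity at the stable point, what fraction of the gap can be closed efficiently?*

We show that the optimal fraction is

$$\alpha=\begin{cases}1,&2\beta\epsilon\le\gamma,\\[2pt] \dfrac{\mu-2\beta\epsilon}{\mu-\gamma},&\gamma<2\beta\epsilon<\mu,\\[6pt] 0,&\text{otherwise.}\end{cases}\tag{1}$$

It falls linearly from one at the first threshold to zero at the second. The first line of (1) is due to Miller et al. We allow $\gamma\le0$, so the loss need not be convex.

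In Section 3 we prove that descent from the stable point attains $\alpha$, and that no efficient method does better. In Section 4 we determine what is lost without the warm start, and what is lost when WSC is weakened.

## 2 Background

Throughout, $\Theta$ is compact and convex, has diameter at most $D$, and contains a ball of radius $r$ centered at $\theta_c$. Norms are Euclidean and $\Pi$ denotes projection. The functions $\ell(z;\cdot)$ and $\mathrm{DPR}(\theta,\cdot)$ are continuously differentiable, and the gradient $\nabla_2\mathrm{DPR}$ in the second argument can be taken under the expectation. The constants $\beta,\epsilon,\mu$ are positive.

### 2.1 Key concepts

**Stable points.** A point $\theta_{\rm PS}$ is *stable* if it minimizes $\mathrm{DPR}(\theta_{\rm PS},\cdot)$ over $\Theta$. For strongly convex losses and $\epsilon<\gamma/\beta$, retraining and its stochastic versions converge to such a point (Perdomo et al., 2020; Mendler-Dünner et al., 2020). Slightly above this threshold, finding one is PPAD-hard (Anagnostides et al., 2026). Farina and Perdomo (2026) give nearly tight deployment bounds for stable mixtures.

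**Optimal points.** Global guarantees for descent on PR rest on its convexity (Miller et al., 2021; Izzo et al., 2021; Lee and Zrnic, 2026), or on the optimum being stable (Zhao, 2022). Jagadeesan et al. (2022) avoid both conditions by global exploration, whose worst-case cost is exponential in $d$. Perdomo et al. (2020) and Zhao (2022) bound how far a stable point can be from optimal. Kehrenberg et al. (2026) survey the area. We know of no earlier approximation ratio for the gain when PR is non-convex.

### 2.2 Assumptions on the loss function

**Assumption 1 (Smoothness).** For all $z,z',\theta$, we have $\|\nabla_\theta\ell(z;\theta)-\nabla_\theta\ell(z';\theta)\|\le\beta\|z-z'\|$.

**Assumption 2 (Curvature).** For some $\gamma\in\mathbb R$ and all $z$, the function $\ell(z;\cdot)-\frac\gamma2\|\cdot\|^2$ is convex.

Every convex loss satisfies Assumption 2 with $\gamma=0$. Every loss whose gradient is $\Lambda$-Lipschitz in $\theta$ satisfies it with $\gamma=-\Lambda$. The next assumption affects sample sizes but not the ratio.

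**Assumption 3 (Boundedness).** PR is $K$-Lipschitz. For $\theta\in\Theta$ and $z\sim\mathcal D(\theta)$, we have $\mathbb E\|\nabla_\theta\ell(z;\theta)\|^2\le K^2$ and $\mathbb E\,\ell(z;\theta)^2\le B^2$.

### 2.3 Assumptions on the performative shift

Let $W$ denote the Wasserstein-1 distance.

**Assumption 4 (Sensitivity).** For all $\theta,\theta'\in\Theta$, we have $W(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$.

**Assumption 5 (Mixture dominance).** For every $\theta'\in\Theta$, the function $\mathrm{DPR}(\cdot,\theta')$ is convex.

Integrating Assumption 1 over couplings of $\mathcal D(\theta)$ and $\mathcal D(\theta')$, and applying Assumption 4, gives

$$\|\nabla_2\mathrm{DPR}(\theta,y)-\nabla_2\mathrm{DPR}(\theta',y)\|\le\beta\epsilon\|\theta-\theta'\|.\tag{2}$$

## 3 The exact approximation ratio

### 3.1 Weak strong convexity at the stable point

WSC relaxes strong convexity by comparing each point only with the minimizer (Karimi et al., 2016; Necoara et al., 2019). We impose it on one distribution.

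**Assumption 6 (WSC).** There is a stable point $\theta_{\rm PS}$ such that $f=\mathrm{DPR}(\theta_{\rm PS},\cdot)$ satisfies, for all $\theta\in\Theta$,

$$f(\theta_{\rm PS})\ge f(\theta)+\langle\nabla f(\theta),\theta_{\rm PS}-\theta\rangle+\frac\mu2\|\theta-\theta_{\rm PS}\|^2.$$

This is the hypothesis of Zhao (2022, Section 3.2) without the requirement $\theta_{\rm PS}=\theta_{\rm PO}$. We write

$$\sigma=\mu-2\beta\epsilon,\qquad m=2\beta\epsilon-\gamma.$$

In the middle case of (1), both are positive and $\alpha=\sigma/(\sigma+m)$.

**Lemma 1.** *Under Assumptions 1–6, the following hold for all $\theta\in\Theta$ and $t\in[0,1]$.*

*(a) The function $\mathrm{PR}+\frac m2\|\cdot\|^2$ is convex.*

*(b) $G(\theta_{\rm PS}+t(\theta-\theta_{\rm PS}))\ge tG(\theta)+\frac\sigma2t(1-t)\|\theta-\theta_{\rm PS}\|^2$.*

*(c) $f(\theta)-f(\theta_{\rm PS})\ge\frac\mu2\|\theta-\theta_{\rm PS}\|^2$ and $\langle\nabla_2\mathrm{DPR}(\theta,\theta),\theta-\theta_{\rm PS}\rangle\ge(\mu-\beta\epsilon)\|\theta-\theta_{\rm PS}\|^2$.*

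The lemma collects known arguments. Part (a) is Theorem 3.1 of Miller et al. (2021). Part (b) is an integrated form of the inequality in Zhao's proof. Part (c) is standard, and it makes the stable point unique when $\beta\epsilon<\mu$. Appendix A.1 gives a short proof.

### 3.2 Attaining the ratio

The algorithm has a horizon $T$ and a smoothing radius $\nu\in(0,r)$. Put $\Theta_\nu=(1-\nu/r)\Theta+(\nu/r)\theta_c$ and $h=D\nu/(dB\sqrt T)$.

1. **Retrain.** Start from any $x_1\in\Theta$. For $j=1,\dots,T$, draw $z\sim\mathcal D(x_j)$ and set
$$x_{j+1}=\Pi_\Theta\Big(x_j-\frac{2}{\mu j}\nabla_\theta\ell(z;x_j)\Big).$$
2. **Descend.** Start from $\theta_0=\Pi_{\Theta_\nu}(x_{T+1})$. For $j=0,\dots,T-1$, draw a uniform unit vector $v$ and $z\sim\mathcal D(\theta_j+\nu v)$, and set
$$\theta_{j+1}=\Pi_{\Theta_\nu}\Big(\theta_j-\frac{hd}{\nu}\,\ell(z;\theta_j+\nu v)\,v\Big).$$
3. **Output** $\hat\theta=\theta_J$, where $J\in\{0,\dots,T-1\}$ is drawn independently with $\Pr(J=j)\propto(1+hm)^{-j}$.

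The first stage is the greedy deployment scheme of Mendler-Dünner et al. (2020). The second is unregularized gradient descent on PR, with the gradient estimator of Flaxman et al. (2005).

**Theorem 1.** *Under Assumptions 1–6, if $\gamma<2\beta\epsilon<\mu$, then*

$$\mathbb E\,G(\hat\theta)\ \ge\ \alpha\Gamma-\frac{2KD\nu}{r}-\frac{dBD}{\nu\sqrt T}-\frac{2mKD}{\mu\sqrt T}.$$

*Hence $\mathbb E\,G(\hat\theta)\ge\alpha\Gamma-\delta$ after $O(d^2\delta^{-4})$ deployments of one sample each, for $\delta\le1$. The hidden constant is polynomial in $K,B,D,1/r$ and $m/\mu$.*

*Proof sketch.* Consider $y=\theta_{\rm PS}+\alpha(\theta_{\rm PO}-\theta_{\rm PS})$. Since $\sigma(1-\alpha)=m\alpha$, Lemma 1(b) gives

$$\mathrm{PR}(y)+\frac m2\|y-\theta_{\rm PS}\|^2\le\mathrm{PR}(\theta_{\rm PS})-\alpha\Gamma.\tag{3}$$

By Lemma 1(a), descent started at $\theta_{\rm PS}$ competes with any point $y$ up to the penalty $\frac m2\|y-\theta_{\rm PS}\|^2$. Appendix A.2 gives the full proof.

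The last step is a discrete form of the evolution variational inequality for gradient flows (Ambrosio et al., 2008). Richards and Rabbat (2021) also compare non-convex gradient descent with a penalized objective, and obtain an additive error. Here (3) absorbs the penalty and yields a multiplicative guarantee.

**Example 1.** Let the loss be convex, so that $\gamma=0$. Suppose that $f$ is $\mu_0$-strongly convex only within distance $r_0\le D$ of $\theta_{\rm PS}$. Put $\varphi(t)=f(\theta_{\rm PS}+t(\theta-\theta_{\rm PS}))-f(\theta_{\rm PS})$. By convexity, $t\varphi'(t)-\varphi(t)$ is nondecreasing. Comparing $t=1$ with $t=r_0/D$ proves Assumption 6 with $\mu=\mu_0r_0^2/D^2$.

The convexity theorem of Miller et al. covers no $\epsilon>0$ here. For $2\beta\epsilon<\mu$, Theorem 1 leaves at most a fraction $2\beta\epsilon/\mu$ of the gap. If the loss is also $L$-Lipschitz in $z$, then $\mathrm{PR}(\theta)\ge f(\theta)-L\epsilon\|\theta-\theta_{\rm PS}\|$, and Lemma 1(c) gives $\Gamma\le L^2\epsilon^2/(2\mu)$. The expected excess risk of $\hat\theta$ is then at most $\beta L^2\epsilon^3/\mu^2+\delta$.

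### 3.3 Establishing optimality of the ratio

Our first lower bound concerns information. The learner knows the loss and the stable point, has unlimited computation, and sees the entire distribution $\mathcal D(\theta)$ whenever it deploys $\theta$.

**Theorem 2.** *Fix $\beta,\epsilon,\gamma,\mu$ with $2\beta\epsilon>\gamma$, and fix $\eta\in(0,1-\alpha)$. There is $c>0$ such that, for every $d\ge2$, there are a loss and a finite family of distribution maps on the unit ball with the following properties.*

*(a) Every map satisfies Assumptions 1–6, with $\theta_{\rm PS}=0$, $\Gamma\ge c$, and $K,B$ independent of $d$.*

*(b) For every randomized learner making $T$ deployments, there is a map on which its output satisfies $G(\hat\theta)\le(\alpha+\eta)\Gamma$ with probability at least $1-(T+1)e^{-cd}$.*

*The gradient of the loss is $\Lambda$-Lipschitz in $\theta$, with $\Lambda=O(\eta^{-2})$ independent of $d$.*

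The same constant is the computational threshold when nothing has to be learned.

**Theorem 3.** *Fix rational $\beta,\epsilon,\gamma,\mu$ with $2\beta\epsilon>\gamma$, and fix $\eta\in(0,1-\alpha)$. For some $c>0$, it is NP-hard to find $\theta\in\Theta$ with $G(\theta)\ge(\alpha+\eta)\Gamma-c$ on explicitly given instances satisfying Assumptions 1–6. This holds even when $\Theta$ is a polytope, the loss is quadratic, $\mathcal D$ is a Gaussian location family, and $K,B,D,1/r$ are polynomially bounded.*

*Proof sketch.* Both constructions approximate the gain function

$$\sigma S-\frac{\sigma+m}{2}S^2+\frac m2X^2,\qquad 0\le X\le S.$$

Here $S$ measures progress in a known direction, and $X$ measures progress in a direction that is hard to find. The best gain is $\sigma^2/(2(\sigma+m))$ when $X=0$, and $\sigma/2$ when $X=S$. The ratio of these values is $\alpha$. Appendices A.3–A.5 give the full proofs.

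In Theorem 2 the hard direction is a hidden random vector. This device comes from oracle lower bounds (Nemirovski and Yudin, 1983), and the comparison resembles the symmetry gap of Vondrák (2013). In Theorem 3 the direction encodes a solution of a two-prover game, as in hardness results for quadratic programming and norm maximization (Bellare and Rogaway, 1995; Brieden, 2002).

## 4 Are the warm start and WSC both needed?

**Starting elsewhere.** Call $\bar\theta$ *stationary* if the one-sided derivative of PR at $\bar\theta$ towards every point of $\Theta$ is nonnegative. Every stationary point closes a fixed fraction of the gap, but the guarantee is quadratically weaker.

**Theorem 4.** *Under Assumptions 1–6, if $\gamma<2\beta\epsilon<\mu$, every stationary point satisfies*

$$G(\bar\theta)\ge\Big(\frac{\alpha}{2-\alpha}\Big)^2\Gamma.$$

*For every such choice of $\beta,\epsilon,\gamma,\mu$, the constant is best possible, even for strict local minima in dimension two.*

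*Proof.* Translate so that $\theta_{\rm PS}=0$. The function $\mathrm{PR}+\frac m2\|\cdot-\bar\theta\|^2$ is convex and stationary at $\bar\theta$, so it is minimized there. Together with Lemma 1(b), this gives

$$tG(\theta)+\frac\sigma2t(1-t)\|\theta\|^2\le G(t\theta)\le G(\bar\theta)+\frac m2\|t\theta-\bar\theta\|^2.$$

First take $\theta=\bar\theta$. Subtract $tG(\bar\theta)$, divide by $1-t$, and let $t\to1$. We obtain $\frac\sigma2\|\bar\theta\|^2\le G(\bar\theta)$.

Next take $\theta=\theta_{\rm PO}$ and $t=\sigma/(\sigma+2m)=\alpha/(2-\alpha)$, so that $\frac\sigma2(1-t)=mt$. Using $\frac12\|t\theta-\bar\theta\|^2\le t^2\|\theta\|^2+\|\bar\theta\|^2$, we get

$$t\Gamma\le G(\bar\theta)+m\|\bar\theta\|^2\le\Big(1+\frac{2m}\sigma\Big)G(\bar\theta)=\frac{G(\bar\theta)}t.$$

Appendix B.1 gives the matching instances. ∎

For example, when $\alpha=1/2$, descent from the stable point closes half of the gap, while a local minimum may close only about one ninth.

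**Weakening WSC.** In the hierarchy of Karimi et al. (2016), WSC is followed by the restricted secant inequality (RSI), the Polyak–Łojasiewicz inequality (PL), and quadratic growth (QG). For $f=\mathrm{DPR}(\theta_{\rm PS},\cdot)$, these read

$$\begin{aligned}
\langle\nabla f(\theta),\theta-\theta_{\rm PS}\rangle&\ge\mu\|\theta-\theta_{\rm PS}\|^2,&&\text{(RSI)}\\
\|\nabla f(\theta)\|^2&\ge2\mu\,(f(\theta)-f(\theta_{\rm PS})),&&\text{(PL)}\\
f(\theta)-f(\theta_{\rm PS})&\ge\tfrac\mu2\|\theta-\theta_{\rm PS}\|^2.&&\text{(QG)}
\end{aligned}$$

Zhao treats WSC and RSI in parallel when $\Gamma=0$. When $\Gamma>0$, they behave differently.

**Theorem 5.** *Let $2\beta\epsilon>\gamma$ and $\eta\in(0,1)$, and let $\mu$ be arbitrarily large. Replace Assumption 6 by RSI, PL and QG together. Then Theorem 2 holds with $\eta$ in place of $\alpha+\eta$, and with $\Lambda=O(1/\eta)$.*

The proof is in Appendix B.2. The fraction attainable under these conditions is thus $O(1/\Lambda)$. A convex surrogate, which can be evaluated by deployments, matches this order.

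**Proposition 1.** *Suppose that Assumptions 1 and 3–5 hold and that $2\beta\epsilon<\mu$. Let $\theta_{\rm PS}$ be an interior stable point, and let $f$ satisfy QG and have a $\Lambda$-Lipschitz gradient. Then every minimizer over $\Theta$ of the convex function*

$$\Phi(\theta)=\mathrm{DPR}(\theta,\theta_{\rm PS})+\frac{\Lambda+2\beta\epsilon}{2}\|\theta-\theta_{\rm PS}\|^2$$

*has gain at least $\frac{\mu-2\beta\epsilon}{\Lambda+2\beta\epsilon}\,\Gamma$.*

*Proof.* Translate so that $\theta_{\rm PS}=0$. By (2), $\mathrm{PR}(\theta)-\mathrm{DPR}(\theta,0)$ differs from $f(\theta)-f(0)$ by at most $\beta\epsilon\|\theta\|^2$. Since $\nabla f(0)=0$, the quantity $f(\theta)-f(0)$ lies between $\frac\mu2\|\theta\|^2$ and $\frac\Lambda2\|\theta\|^2$. Hence

$$\mathrm{DPR}(\theta,0)+\frac\sigma2\|\theta\|^2\le\mathrm{PR}(\theta)\le\Phi(\theta).$$

For $t=\sigma/(\Lambda+2\beta\epsilon)\le1$, mixture dominance gives

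$$\Phi(t\theta_{\rm PO})\le(1-t)\mathrm{PR}(0)+t\Big[\mathrm{DPR}(\theta_{\rm PO},0)+\frac\sigma2\|\theta_{\rm PO}\|^2\Big]\le\mathrm{PR}(0)-t\Gamma.$$

The claim follows because $\mathrm{PR}\le\Phi$. ∎

## 5 Conclusion

Under WSC at the stable point, formula (1) is the exact fraction of the gap that can be closed efficiently. It is the threshold both for deployments and for computation, and retraining followed by gradient descent attains it. An arbitrary local minimum has a quadratically weaker guarantee. The conditions below WSC give no guarantee that is uniform in the smoothness $\Lambda$.

Two questions remain.

1. What is the exact ratio when $\Lambda$ is also prescribed? Under WSC, our results place it between $\alpha$ and $\alpha+O(\Lambda^{-1/2})$.
2. How many samples are needed to reach gain $\alpha\Gamma-\delta$? We have not optimized the rate in Theorem 1.

## A Proofs for Section 3

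### A.1 Proof of Lemma 1

Fix $y_0,y_1\in\Theta$. Put $y_t=(1-t)y_0+ty_1$ and $R=\|y_1-y_0\|$. By (2), the function $\psi=\mathrm{DPR}(y_1,\cdot)-\mathrm{DPR}(y_0,\cdot)$ is $\beta\epsilon R$-Lipschitz. Mixture dominance therefore gives

$$\mathrm{PR}(y_t)\le\mathrm{DPR}(y_0,y_t)+t\psi(y_t)\le\mathrm{DPR}(y_0,y_t)+t\psi(y_1)+\beta\epsilon\,t(1-t)R^2.$$

Let $\varphi(t)=\mathrm{DPR}(y_0,y_t)-\mathrm{PR}(y_0)$. The last bound can be rewritten as

$$\mathrm{PR}(y_t)\le(1-t)\mathrm{PR}(y_0)+t\,\mathrm{PR}(y_1)+\varphi(t)-t\varphi(1)+\beta\epsilon\,t(1-t)R^2.\tag{4}$$

Assumption 2 gives $\varphi(t)-t\varphi(1)\le-\frac\gamma2t(1-t)R^2$. Substituting this into (4) proves (a).

Now take $y_0=\theta_{\rm PS}$ and $y_1=\theta$. Assumption 6 at $y_t$ says that $t\varphi'(t)-\varphi(t)\ge\frac\mu2t^2R^2$. Equivalently, $(\varphi(t)/t)'\ge\frac\mu2R^2$. Integrating from $t$ to $1$ gives

$$\varphi(t)-t\varphi(1)\le-\frac\mu2t(1-t)R^2.\tag{5}$$

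Substituting (5) into (4) proves (b).

Stability gives $\varphi\ge0$. Dividing (5) by $t$ and letting $t\to0$ yields $\varphi(1)\ge\frac\mu2R^2$. Hence $\langle\nabla f(\theta),\theta-\theta_{\rm PS}\rangle=\varphi'(1)\ge\mu R^2$, and (2) completes the proof of (c). ∎

### A.2 Proof of Theorem 1

**Retraining.** Let $b_j=\mathbb E\|x_j-\theta_{\rm PS}\|^2$. Projections are nonexpansive and $\mu-\beta\epsilon\ge\mu/2$. Lemma 1(c) therefore gives

$$b_{j+1}\le\Big(1-\frac2j\Big)b_j+\frac{4K^2}{\mu^2j^2}.$$

It follows that $b_{j+1}\le4K^2/(\mu^2j)$. The case $j=1$ is immediate, and the induction step uses $\frac{j-2}{j(j-1)}+\frac1{j^2}\le\frac1j$ for $j\ge2$. In particular,

$$\mathbb E\|x_{T+1}-\theta_{\rm PS}\|\le\frac{2K}{\mu\sqrt T}.\tag{6}$$

**Smoothing.** Every point within distance $\nu$ of $\Theta_\nu$ lies in $\Theta$. Every point of $\Theta$ is within distance $\nu D/r$ of $\Theta_\nu$.

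For $\theta\in\Theta_\nu$, let $P(\theta)$ be the average of PR over the ball of radius $\nu$ around $\theta$. Then $|P-\mathrm{PR}|\le K\nu$, and $P+\frac m2\|\cdot\|^2$ is convex by Lemma 1(a). The identity of Flaxman et al. (2005) states that $\nabla P(\theta)=\frac d\nu\,\mathbb E[\mathrm{PR}(\theta+\nu v)\,v]$ for a uniform unit vector $v$. The second stage thus uses unbiased estimates of $\nabla P(\theta_j)$, with second moment at most $Q^2$ for $Q=dB/\nu$.

**Descent.** Let $y$ be the point in (3), and define

$$y_\nu=\Pi_{\Theta_\nu}(y),\qquad e_j=\mathbb E\|\theta_j-y_\nu\|^2,\qquad \Delta_j=\mathbb E\,P(\theta_j)-P(y_\nu).$$

For $\theta\in\Theta_\nu$ we have $\langle\nabla P(\theta),\theta-y_\nu\rangle\ge P(\theta)-P(y_\nu)-\frac m2\|\theta-y_\nu\|^2$. Hence

$$e_{j+1}\le(1+hm)e_j-2h\Delta_j+h^2Q^2.$$

Put $\omega=(1+hm)^{-1}$ and $Z=\sum_{j=0}^{T-1}\omega^{j+1}$. Multiply the last inequality by $\omega^{j+1}$ and sum over $j$. The terms $\omega^je_j$ telescope, leaving

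$$\mathbb E\,P(\hat\theta)-P(y_\nu)=\frac1Z\sum_{j=0}^{T-1}\omega^{j+1}\Delta_j\le\frac{e_0}{2hZ}+\frac{hQ^2}2.$$

By Bernoulli's inequality,

$$\frac1{hZ}=m+\frac{m}{(1+hm)^T-1}\le m+\frac1{hT}.$$

Since $e_0\le D^2$ and $h=D/(Q\sqrt T)$, we obtain

$$\mathbb E\,P(\hat\theta)\le P(y_\nu)+\frac m2e_0+\frac{DQ}{\sqrt T}.\tag{7}$$

Nonexpansiveness and (6) give

$$e_0\le\mathbb E\|x_{T+1}-y\|^2\le\|y-\theta_{\rm PS}\|^2+2D\cdot\frac{2K}{\mu\sqrt T}.$$

Replacing $P(\hat\theta)$ and $P(y_\nu)$ in (7) by $\mathrm{PR}(\hat\theta)$ and $\mathrm{PR}(y)$ costs at most $K\nu(2+D/r)\le2KD\nu/r$. Applying (3) proves the stated bound. Taking $\nu$ proportional to $\delta$ gives the number of deployments. ∎

### A.3 A common form for the hard instances

Suppose that $2\beta\epsilon>\gamma$. If $\mu<2\beta\epsilon$, increase $\mu$ to $2\beta\epsilon$. This only strengthens the assumptions and leaves $\alpha=0$. Choose $\epsilon'\in(0,\epsilon)$ with $2\beta\epsilon'>\gamma$, and put

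$$\sigma'=\mu-2\beta\epsilon'>0,\qquad m'=2\beta\epsilon'-\gamma>0,\qquad k=\sigma'+m'=\mu-\gamma.$$

As $\epsilon'\to\epsilon$, we have $\sigma'/k\to\alpha$. In A.4 and A.5 we choose $\epsilon'$ so that $\sigma'/k\le\alpha+\eta/2$.

Let $\Theta$ contain $0$ and lie in the unit ball. Let $g:\mathbb R^d\to\mathbb R$ be convex and continuously differentiable. Let $a:\Theta\to\mathbb R$ be convex and $A$-Lipschitz, and suppose that $g(0)=a(0)=0$. For $L=A/(\epsilon-\epsilon')$ and $z=(z_0,z')\in\mathbb R\times\mathbb R^d$, define

$$\ell(z;\theta)=\frac\gamma2\|\theta\|^2+g(\theta)-\beta\langle z',\theta\rangle+Lz_0,\qquad
\mathcal D(\theta)=\mathcal N\Big(\big(a(\theta)/L,\ \epsilon'\theta\big),\ \frac{I}{d+1}\Big).$$

**Lemma 2.** *This instance satisfies Assumptions 1–5. The constants $K$ and $B$ depend only on $A$, $\sup_\Theta\|\nabla g\|$ and the fixed parameters. Moreover,*

$$\mathrm{PR}(\theta)=g(\theta)+a(\theta)-\frac{m'}2\|\theta\|^2.$$

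*If $g(t\theta)=t^2g(\theta)$ for $t>0$, and $g\ge\frac k2\|\cdot\|^2$ on $\Theta$, then Assumption 6 holds with $\theta_{\rm PS}=0$.*

*Proof.* Assumptions 1 and 2 are immediate. Assumption 3 holds because $\|\theta\|\le1$ and the Gaussian noise has total variance one. The distributions are translates of one another, and their mean is Lipschitz with constant $A/L+\epsilon'=\epsilon$. This gives Assumption 4. The identity

$$\mathrm{DPR}(\theta,y)=\frac\gamma2\|y\|^2+g(y)-\beta\epsilon'\langle\theta,y\rangle+a(\theta)$$

gives Assumption 5 and the formula for PR.

Under the last hypothesis, $f=\frac\gamma2\|\cdot\|^2+g\ge\frac\mu2\|\cdot\|^2$ on $\Theta$, so $0$ is stable. Euler's identity gives $\langle\nabla f(\theta),\theta\rangle-f(\theta)=f(\theta)\ge\frac\mu2\|\theta\|^2$, which is Assumption 6. ∎

For the deployment bounds, let $\Theta$ be the unit ball and write $\theta=(s,w)\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathcal U=\{\pm(d-1)^{-1/2}\}^{d-1}$. For $\tau>0$ and $u\in\mathcal U\cup\{0\}$, define

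$$H_u(w)=\frac{m'}2\Big(\|w\|^2-(\langle u,w\rangle-\tau)_+^2\Big).$$

The function $x^2-(x-\tau)_+^2$ has derivative $2\min(x,\tau)$. Decomposing $w$ along $u$ therefore shows that $H_u$ is convex, and $m'$-Lipschitz on the unit ball.

**Lemma 3.** *Build maps $\mathcal D_u$ as above from $a_u(\theta)=H_u(w)+\chi(s)$, where $g$, $A$ and $\chi$ do not depend on $u$. For every learner making $T$ deployments, there is $u\in\mathcal U$ such that its output on $\mathcal D_u$ satisfies $\langle u,w\rangle\le\tau$ with probability at least $1-(T+1)e^{-\tau^2d/4}$.*

*Proof.* Fix the learner's randomness and run it on $\mathcal D_0$. This determines $T$ deployments and one output. Now draw $u$ uniformly from $\mathcal U$. By Hoeffding's inequality, each of these points has $\langle u,w\rangle>\tau$ with probability at most $e^{-\tau^2(d-1)/2}\le e^{-\tau^2d/4}$.

If none of them does, then $\mathcal D_u$ and $\mathcal D_0$ agree at all of them. By induction, the two runs coincide. A union bound, followed by averaging over the learner's randomness and over $u$, proves the claim. ∎

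We also use a standard fact (Moreau, 1965). If $F:\mathbb R^d\to\mathbb R$ is convex, then $\theta\mapsto\min_y\{F(y)+\frac\lambda2\|\theta-y\|^2\}$ is convex and has a $\lambda$-Lipschitz gradient.

### A.4 Proof of Theorem 2

**The loss.** Let $M\ge2$ and $\lambda=kM^4$. Define $k_1>0$ by $1/k_1+1/\lambda=1/k$, and put

$$N(\theta)=\max(M|s|,\|\theta\|),\qquad g(\theta)=\min_{y\in\mathbb R^d}\Big\{\frac{k_1}2N(y)^2+\frac\lambda2\|\theta-y\|^2\Big\}.$$

The function $g$ is convex, is homogeneous of degree two, and has a $\lambda$-Lipschitz gradient.

For $b>0$, the minimum of $\frac b2\|y\|^2+\frac\lambda2\|\theta-y\|^2$ over $y$ is $\|\theta\|^2/(2(1/b+1/\lambda))$, attained at a positive multiple of $\theta$. Since $N(y)\ge\|y\|$, we get

$$g(\theta)\ge\frac k2\|\theta\|^2,\quad\text{with equality if }M|s|\le\|\theta\|.\tag{8}$$

Applying the same formula to the first coordinate alone, with $b=k_1M^2$, gives

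$$g(\theta)\ge\frac{M^2s^2}{2(1/k_1+M^2/\lambda)}\ge\frac{kM^2s^2}{2(1+M^{-2})}\ge\frac k2(M^2-1)s^2.\tag{9}$$

**The maps.** Let $\tau=\sigma'/(kM^2)$ and $a_u(\theta)=H_u(w)-\sigma'Ms$, with $A=m'+\sigma'M$. By (8) and Lemma 2, all six assumptions hold. The gain is

$$G_u(\theta)=\sigma'Ms-g(\theta)+\frac{m'}2s^2+\frac{m'}2(\langle u,w\rangle-\tau)_+^2.$$

If $\langle u,w\rangle\le\tau$, then (9) and $m'\le k$ give

$$G_u(\theta)\le\sigma'Ms-\frac k2(M^2-2)s^2\le\frac{\sigma'^2}{2k(1-2/M^2)}.\tag{10}$$

Now consider the unit vector $\theta^*=(1/M,\ xu)$, where $x=\sqrt{1-M^{-2}}$. By (8), $g(\theta^*)=k/2$. Since $(x-\tau)_+^2\ge x^2-2\tau$, the gap satisfies

$$\Gamma_u\ge G_u(\theta^*)\ge\sigma'-\frac k2+\frac{m'}2-m'\tau\ge\frac{\sigma'}2\Big(1-\frac2{M^2}\Big)\ge\frac{\sigma'}4.\tag{11}$$

By (10) and (11), every point with $\langle u,w\rangle\le\tau$ has

$$\frac{G_u(\theta)}{\Gamma_u}\le\frac{\sigma'}k\Big(1-\frac2{M^2}\Big)^{-2}.$$

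The right side is at most $\alpha+\eta$ for a suitable $M$ with $M^2=O(1/\eta)$. Lemma 3 now proves the theorem with $c=\min(\tau^2,\sigma')/4$. The gradient of the loss has Lipschitz constant at most $|\gamma|+kM^4=O(\eta^{-2})$. ∎

### A.5 Proof of Theorem 3

A *Label Cover* instance consists of a bipartite graph on $V_1\cup V_2$, an alphabet $\Sigma$, and a map $\pi_{ij}:\Sigma\to\Sigma$ for each edge $ij$ with $i\in V_1$ and $j\in V_2$. All vertices of $V_1$ have the same degree. A labeling satisfies the edge $ij$ if $\pi_{ij}$ sends the label of $i$ to the label of $j$.

For every $\zeta>0$, there is a fixed alphabet for which it is NP-hard to distinguish the following two cases (Arora et al., 1998; Raz, 1998).

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most a fraction $\zeta$ of the edges.

**The instance.** Take $\epsilon'$ and $\zeta<1/4$ rational. Choose positive rationals $\kappa_1,\kappa_2$ of polynomial bit length with

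$$1-3\zeta\le\kappa_1^2|V_1|\le1-2\zeta,\qquad \zeta/2\le\kappa_2^2|V_2|\le\zeta.$$

Let $\Theta$ consist of the points $\theta=(\zeta S,\kappa_1p,\kappa_2q)$, where $0\le S\le1$, $p\in\mathbb R_{\ge0}^{V_1\times\Sigma}$ and $q\in\mathbb R_{\ge0}^{V_2\times\Sigma}$ satisfy

$$\sum_bp_{ib}\le S\quad(i\in V_1),\qquad \sum_bq_{jb}\le S\quad(j\in V_2),\qquad p_{ib}\le q_{j,\pi_{ij}(b)}\quad(ij\text{ an edge},\ b\in\Sigma).$$

The choice $S=\frac12$, $q\equiv\frac1{4|\Sigma|}$, $p\equiv\frac1{8|\Sigma|}$ satisfies every constraint with constant slack. Hence $1/r$ is polynomially bounded.

On $\Theta$ we have $\|p\|^2\le|V_1|S^2$ and $\|q\|^2\le|V_2|S^2$, so $\|\theta\|\le S$. Apply Lemma 2 with $g=\frac k2S^2$ and $a=-\sigma'S$. All six assumptions hold, the loss is quadratic, and the mean of $\mathcal D(\theta)$ is linear in $\theta$. The gain is

$$G(\theta)=\sigma'S-\frac k2S^2+\frac{m'}2\|\theta\|^2.$$

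**Yes case.** Take $S=1$, and let $p$ and $q$ be the indicator vectors of a satisfying labeling. Then $\|\theta\|^2\ge1-3\zeta$, so

$$\Gamma\ge\Gamma_{\rm yes}:=\frac{\sigma'-3\zeta m'}2.$$

**No case.** Fix $\theta\in\Theta$ with $S>0$. Label the vertices independently. Give $i\in V_1$ the label $b$ with probability $p_{ib}/S$, and give $j\in V_2$ the label $b$ with probability $q_{jb}/S$. Assign any remaining probability arbitrarily. The edge $ij$ is satisfied with probability at least

$$\frac1{S^2}\sum_bp_{ib}\,q_{j,\pi_{ij}(b)}\ge\frac1{S^2}\sum_bp_{ib}^2.$$

Averaging over edges and using regularity gives $\|p\|^2\le\zeta|V_1|S^2$. Hence $\|\theta\|^2\le3\zeta S^2$, and

$$\Gamma\le\Gamma_{\rm no}:=\frac{\sigma'^2}{2(k-3\zeta m')}.$$

As $\zeta\to0$, the ratio $\Gamma_{\rm no}/\Gamma_{\rm yes}$ tends to $\sigma'/k\le\alpha+\eta/2$. We can therefore fix $\zeta$ and $c>0$ with $(\alpha+\eta)\Gamma_{\rm yes}-c>\Gamma_{\rm no}$. Evaluating $G$ at any point with gain at least $(\alpha+\eta)\Gamma-c$ then distinguishes the two cases. ∎

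## B Proofs for Section 4

### B.1 Tightness in Theorem 4

We use the notation of A.3. Fix $\zeta\in(0,1)$ and $0<b<m'(1-\zeta^2)$, and put $t=\sigma'/(\sigma'+2b)$. Let $\Theta$ be the triangle of points

$$\theta=\big(\zeta S,\ \sqrt{1-\zeta^2}\,w\big),\qquad |w|\le S\le1.$$

Then $\|\theta\|\le S$, with equality on the edges $w=\pm S$. Apply Lemma 2 with $g=\frac k2S^2$ and $a=t\,(bw-(\sigma'+b)S)$.

On the edge $w=-S$, we have $\mathrm{PR}=\frac{\sigma'}2S^2-\sigma'S$. Hence $\Gamma\ge\sigma'/2$.

On the edge $w=S$, we have $\mathrm{PR}=\frac{\sigma'}2S^2-t\sigma'S$. This has a strict minimum at $S=t$, with gain $t^2\sigma'/2$. At $S=w=t$,

$$\partial_w\mathrm{PR}=t\,\big(b-m'(1-\zeta^2)\big)<0.$$

So near this point, PR strictly increases as $w$ decreases from $S$. The point is therefore a strict local minimum on $\Theta$, and it closes at most a fraction $t^2$ of the gap.

Finally let $\epsilon'\to\epsilon$, $\zeta\to0$ and $b\to m$. Then $t\to\sigma/(\sigma+2m)=\alpha/(2-\alpha)$. ∎

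### B.2 Proof of Theorem 5

Fix $\epsilon'$ as in A.3, independently of $\eta$. Let $\Theta$ be the unit ball, and put

$$C=16(\mu+|\gamma|),\qquad \lambda=\max\Big(C,\frac{16C^2}{m'\eta}\Big),\qquad N(\theta)=\max(2|s|,\|\theta\|),$$

$$g(\theta)=\min_{y\in\mathbb R^d}\Big\{CN(y)+\frac\lambda2\|\theta-y\|^2\Big\}.$$

On $\Theta$ we have

$$\frac C2\|\theta\|^2\le g(\theta)\le CN(\theta),\qquad g(\theta)\ge2Cs-\frac{2C^2}\lambda.\tag{12}$$

The first bound follows from $\lambda\ge C$ and $N(y)\ge\|y\|\ge\langle\theta,y\rangle$. The second follows by taking $y=\theta$. For the third, bound $N(y)$ below by twice the first coordinate of $y$ and minimize.

**The three conditions.** Let $f=\frac\gamma2\|\cdot\|^2+g$. By (12), both $|\gamma|\|\theta\|^2$ and $\mu\|\theta\|^2$ are at most $g(\theta)/8$. Convexity and $g(0)=0$ give $\langle\nabla g(\theta),\theta\rangle\ge g(\theta)$. Therefore

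$$7\mu\|\theta\|^2\le f(\theta)\le\frac{17}{16}g(\theta),\qquad
\langle\nabla f(\theta),\theta\rangle\ge\frac78g(\theta)\ge\max\Big(7\mu\|\theta\|^2,\ \frac{f(\theta)}2\Big).$$

This proves that $0$ is stable and that QG and RSI hold. PL follows from

$$\|\nabla f(\theta)\|^2\|\theta\|^2\ge\langle\nabla f(\theta),\theta\rangle^2\ge\frac72\mu\|\theta\|^2f(\theta).$$

**The maps.** Let $\tau=1/3$ and $a_u(\theta)=H_u(w)+\frac{m'}2s^2-2Cs$, with $A=2m'+2C$. Lemma 2 gives Assumptions 1–5, and

$$G_u(\theta)=2Cs-g(\theta)+\frac{m'}2(\langle u,w\rangle-\tau)_+^2.$$

At $\theta^*=(\frac12,\frac{\sqrt3}2u)$ we have $N(\theta^*)=1$. By (12),

$$\Gamma_u\ge\frac{m'}2\Big(\frac{\sqrt3}2-\frac13\Big)^2\ge\frac{m'}8.$$

If $\langle u,w\rangle\le\tau$, then (12) gives

$$G_u(\theta)\le\frac{2C^2}\lambda\le\frac{\eta m'}8\le\eta\Gamma_u.$$

Lemma 3 proves the claim with $c=\min(1/36,\,m'/8)$. The gradient of the loss has Lipschitz constant at most $|\gamma|+\lambda=O(1/\eta)$. ∎
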